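# Train-Once MSE Estimation under Covariate Shift: Discrepancy in Place of Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed regression model must often be evaluated before its labels arrive. One solution is to train a check model once and average its scores over the operational inputs. The existing guarantee for this scheme has order $n^{-1/4}$, is governed by a Rademacher complexity, and assumes no distribution shift. We construct a check model whose guarantee holds under every unknown covariate shift of finite $\chi^2$-divergence. Up to logarithms, the Rademacher complexity, an average over signs, is replaced by hereditary discrepancy, which uses the best signs. For every convex family with entropy exponent $p<2$, the resulting rate is $n^{-\min\{1/2,\,1/(2p)\}}$. This is polynomially faster than the regression rate $n^{-1/(2+p)}$, although training uses no operational data. Lower bounds show that the exponent is optimal for bounded check models, both in general and for shallow ReLU networks.

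## 1 Introduction

Models in production receive their labels late, so their mean squared error (MSE) has to be estimated from labeled training data and unlabeled operational inputs. Anonymous (n.d.) trains a check model $h$ and estimates the MSE of a predictor $f$ by the operational mean of $2(h-f)^2$. Each input receives a score that does not depend on the other operational inputs. The same scores therefore serve any time window or user segment.

Theorem 7 of that paper bounds the estimation error of a fitted $\widehat h\in\mathcal H$. With probability $1-\delta$,

$$E(\widehat h)^2\le J(h^*)+32HM\,\mathfrak R_n(\mathcal H)+4M^2\sqrt{\log(4/\delta)/(2n)}.\tag{1}$$

Here $J(h^*)$ is an approximation error, $\mathfrak R_n$ is the Rademacher complexity, and $H,M$ are uniform bounds. The theorem needs two ordering conditions on minimizers, and it assumes equal training and operational distributions.

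Without a shift, the average training loss of a fixed $f$ already has error $O_p(n^{-1/2})$. The question of interest is therefore what a check model can achieve under a shift it has never seen. For general families, the best answer we know is to regress the squared errors on the inputs and apply the Cauchy–Schwarz inequality. This gives the regression rate.

We show that the regression rate is not the limit. Our check model is noisy at each input, but its noise averages out under any fixed operational distribution. What remains is controlled by the discrepancy of the family. The contributions are as follows.

- We prove a squared error bound of order $1/n+\chi^2\big(J(h^*)+\min\{\mathfrak R_n,\mathfrak D_n\log^2n\}+1/n\big)$. Here $\chi^2$ measures the unknown shift, and the discrepancy $\mathfrak D_n$ is at most $2\mathfrak R_n$. No ordering condition is needed (Theorem 6).
- We improve on the regression rate for every convex family with entropy exponent below two. The exponent is $\min\{1/2,(d+3)/(4d)\}$ for shallow ReLU networks in dimension $d$, and $1/2$ for tree ensembles (Corollary 8).
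- We prove that these exponents are optimal (Theorem 10).

## 2 Preliminary

This section fixes the problem and reviews earlier methods.

### 2.1 Problem formulation

Let $P$ and $Q$ be the training and operational input distributions. They share the conditional distribution $p(y|x)$. We assume that $w=dQ/dP$ exists and that $\chi^2:=\mathbb E_P[(w-1)^2]$ is finite. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$, and $|\cdot|$ for the Euclidean norm. Constants $c,C>0$ are absolute unless a subscript says otherwise.

As in the proof of Eq. (1), $f$ is fixed independently of the sample. Put

$$z=(y-f(x))^2,\qquad g^*(x)=\mathbb E[z\,|\,x],\qquad \mathcal G=\{2(h-f)^2:h\in\mathcal H\}.$$

Then $\mathrm{MSE}(f)=\mathbb E_Q[g^*]$, and the approximation error in Eq. (1) equals $J^*:=\inf_{g\in\mathcal G}\|g-g^*\|^2$. Contraction gives $\mathfrak R_n(\mathcal G)\le4H\mathfrak R_n(\mathcal H)$.

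The boundedness assumptions behind Eq. (1) let us rescale so that $z$ and all members of $\mathcal G$ lie in $[0,1]$. Every $[0,1]$-valued family arises from some $\mathcal H$. To avoid measurability questions, we assume that $\mathcal G$ has a countable subfamily that is dense under pointwise sequential convergence.

**Definition 1 (Train-once MSE estimation).** Given $f$, $\mathcal G$ and $n$ i.i.d. pairs $\mathbb D^{\rm tr}$ from $P(dx)p(y|x)$, output a bounded, possibly randomized, *check function* $\widehat g$, with no information about $Q$. Its error is

$$E(\widehat g):=\big|\mathbb E_Q[\widehat g]-\mathrm{MSE}(f)\big|.$$

If $|\widehat g|\le B$, then $\widehat g=2(h-f)^2-B$ for $h=f+\sqrt{(\widehat g+B)/2}$. A check function is thus a check model with a known offset. We do not require $h\in\mathcal H$.

### 2.2 Related works

Three lines of work are relevant.

**Methods fitted to the operational distribution.** Augmented minimax linear estimation (Hirshberg & Wager, 2021) attains the root-$n$ rate under Donsker conditions. For black-box families, Gu et al. (2026) obtain $n^{-1/2}$ plus the approximation error plus the squared regression rate. Gu (2026) and Hu & Simchi-Levi (2026) refine this theory for partial linear models. Applied to our problem, such methods fit new weights for each $Q$, so they fall outside Definition 1. Theorem 10 shows that their rates are in general unattainable within it.

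**Methods trained once.** Any regression estimate satisfies $E(\widehat g)\le\|w\|\,\|\widehat g-g^*\|$. Near-optimal regression rates are known for shallow networks (Parhi & Nowak, 2023; Yang & Zhou, 2024) and for sums of box indicators (Fang et al., 2021). Bickel & Ritov (2003) study estimates that can be plugged into many functionals. Faster rates for target means are known for kernel regression (Mou et al., 2023) and for nearest neighbors under smoothness (Portier et al., 2024; Viel, 2026). Both are linear smoothers tied to particular families. Kim et al. (2022) handle unknown targets whose density ratios are approximated by a prescribed class. We allow an arbitrary family $\mathcal G$ and use no class for $w$.

**Discrepancy methods.** Karnin & Liberty (2019) use the best-sign analogue of Rademacher complexity to build coresets, where the algorithm chooses which points to keep. Our sample is i.i.d. Nikolov et al. (2013) combine discrepancy with least-squares projection for private query release. Our Lemma 5 is a close relative of the factorization theorem of Dadush et al. (2018), and its volume argument goes back to Milman & Pisier (1987). The new step is to turn this geometry into a check function.

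## 3 Proposed method

We describe the check function and then bound its error.

### 3.1 Constructing the check function

Let $n\ge6$, $s=\lfloor n/3\rfloor$ and $\mathcal V=\{g-g':g,g'\in\mathcal G\}$. Given inputs $x_1,\dots,x_s$, we identify a function with its vector of values.

**Definition 2.** A *filter* is a symmetric $s\times s$ matrix with $0\preceq\Sigma\preceq I$ and $\Sigma_{ii}\ge1/8$ for all $i$. With $\sigma$ uniform on $\{\pm1\}^s$, its cost at $x_1,\dots,x_s$ is

$$\mathrm{cost}(\Sigma):=\min\Big\{\sup_{v\in\mathcal V}|\Sigma v|^2,\ \ \mathbb E_\sigma\sup_{v\in\mathcal V}\big(12\,\sigma^\top\Sigma v-|\Sigma v|^2\big)\Big\}.$$

The *filtered complexity* is $\mathfrak F_s:=s^{-1}\mathbb E\min_\Sigma\mathrm{cost}(\Sigma)$, with inputs drawn from $P^s$.

A filter may remove the directions in which $\mathcal V$ is large, as long as it keeps a constant share of each coordinate. We split the sample into three blocks of size $s$ and use one block per step.

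**Step 1: filtered prediction.** Draw $\iota$ uniformly from $[s]$. Place $s-1$ pairs of the first block, in order, at the positions other than $\iota$. Replace each $z_j$ by an independently drawn $\widetilde z_j\in\{-\frac12,\frac32\}$ with mean $z_j$. Draw $\widetilde z_\iota$ uniformly from the same two values. All these draws are made once.

To score an input $x$, set $x_\iota=x$. Let $\Sigma$ be a filter of minimum cost at $x_1,\dots,x_s$. Let $\widetilde g$ minimize $(\widetilde z-g)^\top\Sigma(\widetilde z-g)$ over the closure of $\mathcal G$ in $\mathbb R^s$. Ties are broken by fixed measurable rules that do not use $\iota$, and the rule for $\Sigma$ uses only the inputs. Define

$$a(x):=\Big(-\frac{\Sigma_{\iota j}}{\Sigma_{\iota\iota}}\Big)_{j\ne\iota},\qquad g_1(x):=\widetilde g_\iota+\sum_{j\ne\iota}a_j(x)(\widetilde z_j-\widetilde g_j).\tag{2}$$

**Step 2: ridge correction.** Let $(x_i',z_i')$ be the second block. Let $A$ have rows $a(x_i')^\top$, and put $R=(I+A^\top A)^{-1}$. Let $g_2(x)$ be

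$$g_1(x)+a(x)^\top RA^\top\big(z_i'-g_1(x_i')\big)_{i\le s}\tag{3}$$

clipped to $[-\tau,1+\tau]$, where $\tau=\sqrt{14\log n}$.

**Step 3: centering.** With the third block $(x_i'',z_i'')$, set

$$\widehat g:=g_2+\frac1s\sum_{i=1}^s\big(z_i''-g_2(x_i'')\big).$$

Then $|\widehat g|\le B_n:=2+2\tau$. The construction needs no knowledge of $P$, $\chi$ or $J^*$.

Eq. (2) corrects a pilot fit linearly, as in the debiased lasso (Zhang & Zhang, 2014). Treating the query as one more sample point follows Haussler et al. (1994). The label perturbation is randomized response (Warner, 1965), used for stability in the spirit of Dwork et al. (2015).

### 3.2 Theoretical analysis

First, the error of $g_1$ is linear noise plus a small remainder.

**Lemma 3.** Let $\xi=(\widetilde z_j-g^*(x_j))_{j\ne\iota}$. Then $g_1(x)-g^*(x)=a(x)^\top\xi+b(x)$, where $|a(x)|^2\le7$ for all $x$ and

$$\mathbb E\|b\|^2\le C(J^*+\mathfrak F_s).$$

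Many queries could put their weight on the same labels, so this noise need not average out. Step 2 repairs that.

**Lemma 4.** We have $\mathbb E\|g_2-g^*\|^2\le C(1+\mathbb E\|b\|^2)$. Moreover, for every fixed $\varphi\in L_2(P)$,

$$\mathbb E\langle\varphi,g_2-g^*\rangle^2\le C\|\varphi\|^2\big(\mathbb E\|b\|^2+1/n\big).$$

Next we bound $\mathfrak F_s$. Define the normalized hereditary discrepancy

$$\mathfrak D_n:=\frac1n\,\mathbb E_{x_{1:n}\sim P^n}\ \max_{S\subseteq[n]}\ \min_{\sigma\in\{\pm1\}^S}\ \sup_{v\in\mathcal V}\ \sum_{i\in S}\sigma_iv(x_i).$$

Replacing the minimum by an average gives $\mathfrak D_n\le2\mathfrak R_n(\mathcal G)$.

We also use an entropy version. Let $e_k$ be the infimum of radii $r$ such that, on any $k$ inputs, $\mathrm{conv}(\mathcal V)$ is covered by $2^k$ closed balls of radius $r$ in the norm $k^{-1}\sum_i|v_i|$. Put $\mathfrak E_n:=\max_{k\le n}ke_k/n$.

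**Lemma 5.** For every family $\mathcal G$,

$$\mathfrak F_s\le\min\big\{1,\ 24\,\mathfrak R_s(\mathcal G),\ C\,\mathfrak D_s\log^2(2s),\ C\,\mathfrak E_s\log^2(2s)\big\}.$$

The proof turns small discrepancy into a volume bound, and the volume bound into a projection of half the dimension under which $\mathcal V$ has small Gaussian width. The three lemmas, proved in the Appendix, yield the main result.

**Theorem 6.** For every $P$, $p(y|x)$ and $Q$ as in Section 2.1, the check function of Section 3.1 satisfies

$$\mathbb E\big[E(\widehat g)^2\big]\le\Psi_n:=\frac Cn+C\chi^2\Big(J^*+\mathfrak F_s+\frac1n\Big).\tag{4}$$

In particular,

$$\mathbb E\big[E(\widehat g)^2\big]\le\frac Cn+C\chi^2\Big(J^*+\min\big\{\mathfrak R_n(\mathcal G),\ \mathfrak D_n\log^2n,\ \mathfrak E_n\log^2n\big\}+\frac1n\Big).\tag{5}$$

In the setting of Eq. (1) we have $\chi=0$, and both the approximation term and the complexity term vanish. For bounded $\chi$, Eq. (5) is never of larger order than Eq. (1). Its complexity term is polynomially smaller whenever the best signs are polynomially better than random signs.

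Eq. (4) also recovers two earlier types of guarantee.

- Taking $\Sigma=I$ bounds $\mathfrak F_s$ by an offset Rademacher complexity, the usual measure of localized regression error (Liang et al., 2015).
- Suppose that $\mathcal G$ lies in the unit ball of a reproducing kernel Hilbert space whose kernel is bounded by one. If $K$ is the Gram matrix, then $\Sigma=(I+K)^{-1}$ is a filter with $|\Sigma v|\le1$ on $\mathcal V$. Hence $\mathfrak F_s\le1/s$, and the rate is $n^{-1/2}$.

### 3.3 Practical modification: High confidence and finite batches

For a high-probability guarantee, train an odd number $L\ge8\log(1/\delta)$ of check functions independently, on disjoint subsamples of size $n'=\lfloor n/L\rfloor\ge6$.

**Corollary 7.** For each $Q$, the median of their $Q$-means is within $2\sqrt{\Psi_{n'}}$ of $\mathrm{MSE}(f)$ with probability at least $1-\delta$. If the means are replaced by averages over $m$ independent operational inputs, the bound holds with probability at least $1-2\delta$ after adding $B_n\sqrt{2\log(2L/\delta)/m}$.

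Indeed, each mean misses with probability at most $1/4$ by Markov's inequality, so the median misses with probability at most $e^{-L/8}$. Hoeffding's inequality and a union bound give the second claim.

## 4 Rates for model families

### 4.1 Upper bounds

Let $\mathcal N_d$ be the convex hull of the functions $\pm(\omega^\top x+\beta)_+$ with $|\omega|=1$ and $|\beta|\le1$, on the unit ball of $\mathbb R^d$. These are the shallow ReLU networks of arbitrary width and bounded total weight.

**Corollary 8.** Suppose that $\chi=O(1)$. Then $E(\widehat g)=O_p\big(\sqrt{J^*}+n^{-r}\,\mathrm{polylog}\,n\big)$ in the following cases.

- (a) $\mathcal G$ is convex and its $L_1$ metric entropy is $O(\varepsilon^{-p})$ uniformly over input distributions, with $0<p<2$. Then $r=\min\{1/2,1/(2p)\}$.
- (b) $\mathcal G=\frac12+\frac14\mathcal N_d$. Then $r=\min\{1/2,(d+3)/(4d)\}$.
- (c) $\mathcal G$ consists of tree ensembles, that is, sums $\sum_jc_j\mathbf 1_{R_j}$ over axis-parallel boxes in fixed dimension with $\sum_j|c_j|=O(1)$. Then $r=1/2$.

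Table 1: Exponents $r$ when $J^*=0$, ignoring logarithms. Larger is better.

| Family | Eq. (1), no shift | Regression bound | Theorem 6 |
|---|---|---|---|
| Convex, entropy exponent $p<2$ | $1/4$ | $1/(2+p)$ | $\min\{1/2,\ 1/(2p)\}$ |
| Shallow ReLU networks | $1/4$ | $(d+3)/(4d+6)$ | $\min\{1/2,\ (d+3)/(4d)\}$ |
| Tree ensembles | $1/4$ | $1/3$ | $1/2$ |

For $d>3$, the ReLU rate is also below $n^{-3/(2d)}$, the error of approximating $\mathcal N_d$ by the best $n$-dimensional linear space (Siegel & Xu, 2024). At $d=6$, the linear, regression and new exponents are $1/4$, $3/10$ and $3/8$.

### 4.2 Lower bounds

The exponent $1/2$ cannot be exceeded even when $g^*$ is an unknown constant. For the other exponents, we hide a sparse signal among many nearly orthogonal functions. Throughout this subsection $f=0$ and $y\in\{0,1\}$, and the procedure may know $P$.

**Lemma 9.** Let $\psi_1,\dots,\psi_N$ take values in $[-1,1]$ and have $P$-mean zero. Suppose that their Gram matrix is at most $\rho^2I$ and has diagonal entries at least $\eta\rho^2$, where $n^{-1/2}\le\rho\le1$ and $0<\eta\le1$. Let $B\ge1$, $N\ge(200B/\eta)^2n$ and $0<t\le1$. For every procedure with $|\widehat g|\le B$, there are $u\in\mathrm{conv}\{\pm\psi_j\}$ and $Q$ with $\chi\le t$ such that, when $g^*=(1+u)/2$,

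$$\mathbb E\big[E(\widehat g)^2\big]\ge\frac{\eta^2t^2\rho}{3200\sqrt n}.$$

The proof uses the second-moment method for sparse mixtures (Ingster & Suslina, 2003). It shows that a bounded estimate must be biased, a trade-off studied by Derumigny & Schmidt-Hieber (2023).

**Theorem 10.** Consider either of the following families.

- (a) For $1<p<2$, the family $\mathcal G=\frac12+\frac12\mathrm{conv}\{\pm j^{1/2-1/p}\cos(2\pi jx):j\ge1\}$ on $[0,1]$. It satisfies the hypothesis of Corollary 8(a).
- (b) For $d\ge4$, the family $\mathcal G=\frac12+\frac14\mathcal N_d$, with $p:=2d/(d+3)$.

Let $0<t\le1$ and $1\le B=n^{o(1)}$. For all large $n$ and every procedure with $|\widehat g|\le B$, there is an instance with $J^*=0$ and $\chi\le t$ such that

$$\mathbb E\big[E(\widehat g)^2\big]\ge c_p\,t^2B^{1-2/p}\,n^{-1/p}.$$

Since $B_n=O(\sqrt{\log n})$, this matches Corollary 8 up to logarithms. By Dudley's integral, the families in (a) have $\mathfrak R_n=O(n^{-1/2})$. Letting $p\to2$ shows that, under shift, this Rademacher condition alone cannot give any exponent above $1/4$. A finer measure of complexity is therefore necessary.

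## 5 Conclusion

A check function trained without operational data can estimate the MSE under an unknown shift at a rate governed by discrepancy. This improves both the $n^{-1/4}$ guarantee and the regression bound, and the resulting exponents are optimal for bounded check functions.

The result is statistical, and it concerns a new estimator rather than the minimizer in Eq. (1). Scoring an input requires two optimizations for which we give no efficient algorithm. The exact logarithmic factors also remain open.

## References

Anonymous. A one-step MSE estimation of models in production. Manuscript under double-blind review, n.d.

P. Bickel and Y. Ritov. Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, 2003.

J. Bourgain and V. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Inventiones Mathematicae*, 1987.

D. Dadush, A. Nikolov, K. Talwar, and N. Tomczak-Jaegermann. Balancing vectors in any norm. In *FOCS*, 2018.

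A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 2023.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

B. Fang, A. Guntuboyina, and B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Annals of Statistics*, 2021.

Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

D. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 2021.

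H. Hu and D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. In *COLT*, 2019.

M. Kim, C. Kern, S. Goldwasser, F. Kreuter, and O. Reingold. Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS*, 2022.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 1986.

J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, 1996.

V. Milman and G. Pisier. Gaussian processes and mixed volumes. *Annals of Probability*, 1987.

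W. Mou, P. Ding, M. Wainwright, and P. Bartlett. Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240, 2023.

A. Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika*, 2017.

A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In *STOC*, 2013.

R. Parhi and R. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Transactions on Information Theory*, 2023.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

F. Portier, L. Truquet, and I. Yamane. Nearest neighbor sampling for covariate shift adaptation. *JMLR*, 2024.

J. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. *Constructive Approximation*, 2025.

J. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 2024.

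A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

S. Viel. Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027, 2026.

S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 1965.

Y. Yang and D.-X. Zhou. Nonparametric regression using over-parameterized shallow ReLU neural networks. *JMLR*, 2024.

C.-H. Zhang and S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B*, 2014.

## Appendix

## A Missing proofs

### A.1 Proof of Lemma 3

*Proof.* Substituting $\widetilde z_j=g^*(x_j)+\xi_j$ into Eq. (2) gives the decomposition, with

$$b(x)=\big(\Sigma(\widetilde g-g^*)\big)_\iota/\Sigma_{\iota\iota}.$$

Since $\Sigma^2\preceq\Sigma$, we have $|a(x)|^2=(\Sigma^2)_{\iota\iota}/\Sigma_{\iota\iota}^2-1\le1/\Sigma_{\iota\iota}-1\le7$.

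Let the query $x\sim P$ be independent of everything else. Then $x_{1:s}\sim P^s$ is independent of $\iota$. Given the inputs, let $\mathbb E'$ refer to the law under which all $s$ variables $\widetilde z_j\in\{-\frac12,\frac32\}$ are independent with means $g^*(x_j)$. Under this law, each of the two values has probability at least $1/4$.

The actual law differs only in coordinate $\iota$, which is uniform. Its density with respect to the new law is therefore at most $2$. Neither the new law nor the rules defining $\Sigma$ and $\widetilde g$ depend on $\iota$. Averaging over $\iota$ gives

$$\mathbb E\|b\|^2\le\frac{128}s\,\mathbb E_{x_{1:s}}\mathbb E'\,|\Sigma(\widetilde g-g^*)|^2.\tag{6}$$

Fix $g\in\mathcal G$. Put $v=\widetilde g-g$, $\Delta=g^*-g$ and $\bar\xi=\widetilde z-g^*$, all in $\mathbb R^s$. The vector $v$ lies in the closure of $\mathcal V$. By the optimality of $\widetilde g$,

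$$v^\top\Sigma v\le2(\bar\xi+\Delta)^\top\Sigma v\le2\bar\xi^\top\Sigma v+2|\Delta|^2+\tfrac12v^\top\Sigma v.$$

Hence $|\Sigma v|^2\le v^\top\Sigma v\le4\bar\xi^\top\Sigma v+4|\Delta|^2$, which implies

$$|\Sigma v|^2\le\sup_{v'\in\mathcal V}\big(8\bar\xi^\top\Sigma v'-|\Sigma v'|^2\big)+8|\Delta|^2.$$

The supremum is convex in $\bar\xi$. Under $\mathbb E'$, the coordinates of $\bar\xi$ are independent, centered and contained in $[-\frac32,\frac32]$. Replacing them one at a time by $\frac32\sigma_j$ can only increase the expectation. We also have $|\Sigma v|^2\le\sup_{v'}|\Sigma v'|^2$. Thus $\mathbb E'|\Sigma v|^2\le\mathrm{cost}(\Sigma)+8|\Delta|^2$.

Finally, $|\Sigma(\widetilde g-g^*)|^2\le2|\Sigma v|^2+2|\Delta|^2$. So Eq. (6) is at most $128(2\mathfrak F_s+18\|g-g^*\|^2)$. Taking the infimum over $g$ completes the proof. ■

### A.2 Proof of Lemma 4

*Proof.* Put $\epsilon_i=z_i'-g^*(x_i')$ and $\mathbf b=(b(x_i'))_{i\le s}$. The residual vector in Eq. (3) is $\epsilon-\mathbf b-A\xi$. Therefore Eq. (3) equals $g^*+b_2+\nu$, where

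$$b_2(x)=b(x)-a(x)^\top RA^\top\mathbf b,\qquad\nu(x)=a(x)^\top R(\xi+A^\top\epsilon).$$

*The remainder.* Condition on all of Step 1, so that $a$ and $b$ are fixed functions. Add an independent point $x'_{s+1}\sim P$. Let $K$ be the Gram matrix of $a(x_1'),\dots,a(x'_{s+1})$. Put $V=(I+K)^{-1}$ and $\bar{\mathbf b}=(b(x_i'))_{i\le s+1}$. Block inversion, with $RA^\top=A^\top(I+AA^\top)^{-1}$, gives

$$b_2(x'_{s+1})=\frac{(V\bar{\mathbf b})_{s+1}}{V_{s+1,s+1}},\qquad V_{s+1,s+1}\ge\frac1{1+K_{s+1,s+1}}\ge\frac18.$$

The $s+1$ points are exchangeable and $0\preceq V\preceq I$. Hence

$$\mathbb E\|b_2\|^2\le\frac{64}{s+1}\mathbb E|V\bar{\mathbf b}|^2\le64\,\mathbb E\|b\|^2.$$

*The noise.* Condition instead on $\iota$ and the inputs of the first two blocks. This fixes $a$, $A$ and $R$. The coordinates of $(\xi,\epsilon)$ are independent and centered, and each lies in an interval of length at most $2$. For any vector $\mu$, the squared coefficients of the linear form $\mu^\top R(\xi+A^\top\epsilon)$ sum to $\mu^\top R\mu$. So its variance is at most $\mu^\top R\mu$.

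Take $\mu=\mathbb E_P[\varphi a]$, for which this form equals $\langle\varphi,\nu\rangle$. For any $\theta\in\mathbb R^s$, Cauchy–Schwarz gives

$$\mu^\top R\mu=(\mu-A^\top\theta)^\top R\mu+\theta^\top AR\mu\le\big(|\mu-A^\top\theta|^2+|\theta|^2\big)^{1/2}(\mu^\top R\mu)^{1/2}.$$

Choose $\theta_i=\varphi(x_i')/s$. Given Step 1, $A^\top\theta$ is an average of $s$ i.i.d. vectors with mean $\mu$ and second moment at most $7\|\varphi\|^2$. Also $\mathbb E|\theta|^2=\|\varphi\|^2/s$. Therefore

$$\mathbb E\langle\varphi,\nu\rangle^2\le\mathbb E[\mu^\top R\mu]\le8\|\varphi\|^2/s.\tag{7}$$

*The clipping.* Now take $\mu=a(x)$, so that $\mu^\top R\mu\le7$. Then $\mathbb E\,\nu(x)^2\le7$, and Hoeffding's inequality gives $\Pr(|\nu(x)|>t)\le2e^{-t^2/14}$. Integrating,

$$\mathbb E(|\nu(x)|-\tau)_+^2\le28e^{-\tau^2/14}=28/n.$$

Clipping is 1-Lipschitz and $g^*\in[0,1]$. So $g_2-g^*=\nu+b_3$, where $|b_3|\le|b_2|+(|\nu|-\tau)_+$. This gives $\mathbb E\|b_3\|^2\le128\,\mathbb E\|b\|^2+56/n$.

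The first claim follows from $\mathbb E\|\nu\|^2\le7$. The second follows from Eq. (7), Cauchy–Schwarz for $\langle\varphi,b_3\rangle$, and $s\ge n/4$. ■

### A.3 Proof of Lemma 5

For a bounded set $D\subset\mathbb R^k$, let $\ell(D)=\mathbb E\sup_{v\in D}\gamma^\top v$, where $\gamma$ is standard Gaussian. Let $D^\circ$ be the polar of $D$. We use four standard facts. In the first three, $D$ is an origin-symmetric convex body.

- **(F1)** There is a positive definite $T$ with $\ell(TD^\circ)\,\ell(T^{-1}D)\le Ck\log(2k)$. This is the $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier (Pisier, 1989, Chapters 2–3).
- **(F2)** $\ell(D)\ge ck\,\mathrm{vol}(D)^{1/k}$. This is Urysohn's inequality (Pisier, 1989, Chapter 1).
- **(F3)** $\mathrm{vol}(D)\,\mathrm{vol}(D^\circ)\ge c^k/k!$ (Bourgain & Milman, 1987).
- **(F4)** If $T_1,T_2$ are symmetric and $T_1^2\preceq T_2^2$, then $\ell(T_1D)\le\ell(T_2D)$. This follows from Jensen's inequality.

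We first prove an auxiliary lemma.

**Lemma A.** Let $D\subseteq[-1,1]^k$ be an origin-symmetric convex body of volume at least $c_0^k$, where $0<c_0\le1$. There is an orthogonal projection $\Pi$ of rank at least $k/2$ with $\ell(\Pi D^\circ)\le C_{c_0}\log(2k)$.

*Proof.* Take $T$ from (F1), with eigenvalues $t_1\ge\dots\ge t_k$, and put $j=\lceil k/2\rceil$. Let $\Pi$ project onto the span of eigenvectors $1,\dots,j$. Let $\Pi'$ project onto the span of eigenvectors $j,\dots,k$. By (F4),

$$t_j\,\ell(\Pi D^\circ)\le\ell(TD^\circ),\qquad t_j^{-1}\ell(\Pi'D)\le\ell(T^{-1}D).$$

Thus $\ell(\Pi D^\circ)\,\ell(\Pi'D)\le Ck\log(2k)$.

The rank $r$ of $\Pi'$ is at least $k/2$. The body $D$ lies in the product of $\Pi'D$ and a Euclidean ball of radius $\sqrt k$ in $\ker\Pi'$. That ball has volume at most $e^{\pi k}$, because $e^{-\pi|x|^2}$ integrates to one. Hence $\mathrm{vol}_r(\Pi'D)^{1/r}\ge(c_0e^{-\pi})^2$. By (F2), $\ell(\Pi'D)\ge c\,c_0^2k$, and the claim follows. ■

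*Proof of Lemma 5.* The filter $\Sigma=I$ gives $\mathfrak F_s\le1$ and $\mathfrak F_s\le12\mathfrak R_s(\mathcal V)=24\mathfrak R_s(\mathcal G)$.

For the other bounds, fix the inputs. Let $\mathcal K$ be the closed convex hull of $\mathcal V$ in $\mathbb R^s$, and let $\mathcal K_S$ be its restriction to coordinates $S$. Write

$$\mathrm{hd}=\max_S\min_\sigma\sup_{v\in\mathcal K_S}\sigma^\top v.$$

Take any $\Lambda>\min\{\mathrm{hd},\,s\mathfrak E_s\}$. For a nonempty $S$ of size $k$, define

$$D_S=\{\theta\in[-1,1]^S:\ \theta^\top v\le\Lambda\text{ for all }v\in\mathcal K_S\}.$$

We claim that $\mathrm{vol}(D_S)\ge c_0^k$ for an absolute constant $c_0$.

Suppose first that $\Lambda>\mathrm{hd}$. We use the rounding argument of Lovász et al. (1986). Take a point of $[0,1]^S$ whose coordinates are multiples of $2^{-j}$, with $j\ge1$. Add $2^{-j}\sigma_i$ to the coordinates that are odd multiples, where $\sigma$ is a best signing of those coordinates. The point stays in the cube, and all its coordinates become multiples of $2^{1-j}$. Its inner product with any $v\in\mathcal K_S$ changes by at most $2^{-j}\mathrm{hd}$.

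Repeating this reaches a vertex, with total change at most $\mathrm{hd}$. Since $D_S$ is closed, its $2^k$ translates by the vertices cover $[0,1]^S$. So $\mathrm{vol}(D_S)\ge2^{-k}$.

Suppose instead that $\Lambda>s\mathfrak E_s\ge ke_k$. Let $\mathbb B_1$ be the unit $\ell_1$ ball, which has volume $2^k/k!$. Then

$$D_S^\circ=\mathrm{conv}(\mathbb B_1\cup\mathcal K_S/\Lambda)\subseteq\mathbb B_1+\mathcal K_S/\Lambda.$$

The last set is covered by $2^k$ translates of $2\mathbb B_1$. So $\mathrm{vol}(D_S^\circ)\le8^k/k!$, and (F3) proves the claim.

Since $\mathcal K_S\subseteq\Lambda D_S^\circ$, Lemma A gives a projection $\Pi$ on $\mathbb R^S$ with $\ell(\Pi\mathcal K_S)\le C\Lambda\log(2s)$. Its trace is at least $k/2$ and its diagonal entries are at most one. So at least $k/3$ of those entries are at least $1/4$.

Start from $S=[s]$, remove these coordinates, and repeat on the rest. After at most $1+\log_{3/2}s$ rounds, no coordinates remain. Extend the resulting projections $\Pi_l$ by zeros, and set

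$$W=\sum_l\Pi_l,\qquad\Sigma=I-(I+W)^{-1}.$$

For every $l$, we have $(I+W)^{-1}\preceq(I+\Pi_l)^{-1}=I-\Pi_l/2$. Thus $\Pi_l/2\preceq\Sigma\preceq I$, and $\Sigma$ is a filter.

Moreover $\Sigma^2\preceq W$. The vector $W^{1/2}\gamma$ has the law of $\sum_l\Pi_l\gamma_l$ for independent standard Gaussians $\gamma_l$. Comparing signs with Gaussians and using (F4),

$$\sqrt{2/\pi}\ \mathbb E_\sigma\sup_{v\in\mathcal V}\sigma^\top\Sigma v\le\ell(\Sigma\mathcal K)\le\ell(W^{1/2}\mathcal K)\le\sum_l\ell(\Pi_l\mathcal K)\le C\Lambda\log^2(2s).$$

So the minimum cost is at most $C\Lambda\log^2(2s)$. Let $\Lambda$ decrease to $\min\{\mathrm{hd},s\mathfrak E_s\}$, take the expectation over the inputs, and divide by $s$. ■

### A.4 Proof of Theorem 6

*Proof.* The function $w-1$ has $P$-mean zero, and $\widehat g-g_2$ is constant. Hence

$$\mathbb E_Q[\widehat g-g^*]=\Big(\frac1s\sum_i\big(z_i''-g_2(x_i'')\big)-\mathbb E_P[g^*-g_2]\Big)+\langle w-1,\,g_2-g^*\rangle.$$

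Given $g_2$, the first term is a centered i.i.d. average. Its second moment is at most $(1+\mathbb E\|g_2-g^*\|^2)/s$. This is at most $C/n$ by Lemmas 3 and 4, because $J^*\le1$ and $\mathfrak F_s\le1$.

The same lemmas with $\varphi=w-1$ bound the second moment of the second term by $C\chi^2(J^*+\mathfrak F_s+1/n)$. This proves Eq. (4).

The sequences $k\mathfrak R_k$, $k\mathfrak D_k$ and $k\mathfrak E_k$ are nondecreasing, and $s\ge n/4$. Lemma 5 therefore gives Eq. (5). ■

### A.5 Proof of Corollary 8

*Proof.* Each case follows from Eq. (5) and Markov's inequality.

(a) The set $\mathcal V$ is convex, and its entropy is also $O(\varepsilon^{-p})$. Thus $e_k=O(k^{-1/p})$ and $\mathfrak E_n=O(n^{-1}+n^{-1/p})$.

(b) Here $\mathcal V=\mathcal N_d/2$. Siegel (2025), building on Matoušek (1996), proves the following. Every mixture of the neurons $(\omega^\top x+\beta)_+$ is within $C_dj^{-1/2-3/(2d)}$ of a mixture of $j$ such neurons, uniformly on the unit ball.

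Apply this separately to the positively and negatively weighted neurons, and round the parameters to mesh $j^{-3}$. This gives a uniform cover of $\mathcal V$ with radius of the same order and with $\exp(C_dj\log(2j))$ elements. Hence $e_k\le C_d(\log(2k)/k)^{(d+3)/(2d)}$, and $\mathfrak E_n\le(n^{-1}+n^{-(d+3)/(2d)})\,\mathrm{polylog}\,n$.

(c) Any $n$ points in $\mathbb R^d$ admit a signing whose sum over every axis-parallel box is $O_d(\log^{d-1/2}n)$ (Nikolov, 2017). Repeated points can be cancelled in pairs. Hence $\mathfrak D_n=O(n^{-1}\log^{d-1/2}n)$. ■

### A.6 Proof of Lemma 9

*Proof.* Let $\Gamma$ be the Gram matrix divided by $\rho^2$, so that $0\preceq\Gamma\preceq I$. Put $k=\lceil4\rho\sqrt n\rceil$. Then $k\le5\rho\sqrt n$ and $k^2\le N$.

*The prior.* Let $\theta\in\mathbb R^N$ be a sum of $k$ independent, uniformly chosen signed coordinate vectors. Set $u=k^{-1}\sum_j\theta_j\psi_j$. Consider the event

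$$\Omega=\big\{\max_j|(\Gamma\theta)_j|\le4,\quad\eta k/2\le\theta^\top\Gamma\theta\le2k\big\}.$$

Each $(\Gamma\theta)_j$ is a sum of independent centered terms bounded by one, with total variance at most $k/N\le N^{-1/2}$. Bennett's inequality gives

$$\Pr(|(\Gamma\theta)_j|>4)\le2\big(e/(4\sqrt N)\big)^4\le N^{-2}.$$

Expand $\theta^\top\Gamma\theta$ over pairs of the $k$ summands. The diagonal part lies in $[\eta k,k]$. The rest has second moment at most $2k^2\,\mathrm{tr}(\Gamma^2)/N^2\le2k^2/N$. By Chebyshev's inequality, $\Pr(\Omega^c)\le1/N+8/(\eta^2N)\le1/2$.

Let $\pi$ be the law of $\theta$ given $\Omega$. It is symmetric under $\theta\mapsto-\theta$. On $\Omega$,

$$\frac{\eta\rho}{10\sqrt n}\le\|u\|^2=\frac{\rho^2}{k^2}\theta^\top\Gamma\theta\le\frac\rho{2\sqrt n}.\tag{8}$$

*The correlation of $\widehat g$ with $u$.* Relative to $u=0$, the likelihood ratio of the sample is $L_u=\prod_i(1+(2y_i-1)u(x_i))$. For independent $\theta,\theta'\sim\pi$, put $U=\langle u,u'\rangle$. Then $\mathbb E_0[L_uL_{u'}]=(1+U)^n$. By Cauchy–Schwarz,

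$$\big|\mathbb E_\pi\mathbb E_u\langle u,\widehat g\rangle\big|=\big|\mathbb E_0\langle\mathbb E_\pi[uL_u],\widehat g\rangle\big|\le B\big(\mathbb E[U(1+U)^n]\big)^{1/2}.\tag{9}$$

Odd moments of $U$ vanish, and $\binom nj\le n^j/j!$. Using also $x\sinh x\le\sinh^2x$,

$$\mathbb E[U(1+U)^n]\le\mathbb E[U\sinh(nU)]\le\frac1{2n}\mathbb E[\cosh(2nU)-1].$$

Write $nU=\lambda\,\theta^\top\Gamma\theta'$, where $\lambda=n\rho^2/k^2\le1/16$. Fix $\theta'\in\Omega$. The integrand is nonnegative, so dropping the conditioning on $\theta$ costs at most a factor of two. Without that conditioning,

$$\mathbb E_\theta\cosh(2nU)=\Big(\frac1N\sum_j\cosh\big(2\lambda(\Gamma\theta')_j\big)\Big)^k\le\Big(1+\frac{8\lambda^2k}N\Big)^k\le1+\frac{k^2}N.$$

Here we used $\cosh x\le1+x^2$ for $|x|\le1$, the bound $|\Gamma\theta'|^2\le\theta'^\top\Gamma\theta'\le2k$, and $k^2\le N$. So Eq. (9) is at most

$$\frac{Bk}{\sqrt{nN}}\le\frac{5B\rho}{\sqrt N}\le\frac{\eta\rho}{40\sqrt n}.$$

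*The shift.* By Eq. (8), $\langle u,g^*\rangle=\|u\|^2/2\ge\eta\rho/(20\sqrt n)$. Some $u$ in the support of the prior therefore has $\mathbb E_u\langle u,g^*-\widehat g\rangle\ge\eta\rho/(40\sqrt n)$. Put $\varphi=u/\|u\|$. Jensen's inequality and Eq. (8) give

$$\mathbb E_u\langle\varphi,\widehat g-g^*\rangle^2\ge\frac{\eta^2\rho}{800\sqrt n}.$$

Let $\varphi_\pm$ be the positive and negative parts of $\varphi$, and define $w_\pm=1+t(\varphi_\pm-\mathbb E_P\varphi_\pm)$. Both are probability densities with respect to $P$, and both have $\chi\le t$. Since $\mathbb E_P\varphi=0$, we have $w_+-w_-=t\varphi$.

The signed errors under these two shifts thus differ by $t\langle\varphi,\widehat g-g^*\rangle$. One of them has at least a quarter of the second moment of that difference. ■

### A.7 Proof of Theorem 10

*Proof.* (a) Put $\alpha=1/p-1/2\in(0,1/2)$. The functions $\pm j^{-\alpha}\cos(2\pi jx)$ have uniform covering numbers $O(\varepsilon^{-1/\alpha})$. By van der Vaart & Wellner (1996, Theorem 2.6.9), a bounded family with $L_2$ covering numbers $O(\varepsilon^{-\kappa})$ has a convex hull of entropy $O(\varepsilon^{-2\kappa/(\kappa+2)})$. The constant depends only on $\kappa$ and the original constant. With $\kappa=1/\alpha$, the exponent is $p$, as claimed.

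Let $P$ be uniform, $N=\lceil(200B)^2n\rceil$, and $\psi_j=N^{-\alpha}\cos(2\pi jx)$ for $j\le N$. For large $n$, Lemma 9 applies with $\eta=1$ and $\rho=N^{-\alpha}/\sqrt2$. The resulting $g^*$ lies in $\mathcal G$, and $\rho/\sqrt n\asymp B^{1-2/p}n^{-1/p}$.

(b) We use ridge functions with vanishing moments, as in Siegel & Xu (2024). Let $X=(X',X_d)$ be uniform on $[0,1]^d$, and let $P$ be the law of $x=X/\sqrt d$. Define

$$\psi(\zeta)=\sum_{j=0}^{d+2}(-1)^j\binom{d+2}j(\zeta-j)_+.$$

This function is supported on $[0,d+2]$. Its Fourier transform satisfies

$$|\widehat\psi(\omega)|=\frac{|2\sin\pi\omega|^{d+2}}{(2\pi\omega)^2}\le C_d\min\{|\omega|^d,\omega^{-2}\}.$$

In particular, $\int\psi=0$. For an integer $q\ge2(d+2)$, set

$$\psi_{r,l}(x)=\frac{\psi(qX_d-r^\top X'-l)}{2^{d+4}\sqrt d\,q},\qquad r\in\{0,\dots,\lfloor q/(4d)\rfloor\}^{d-1},\quad l\in\{0,\dots,\lfloor q/4\rfloor\}.$$

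There are $N\asymp_dq^d$ such functions. As a function of $x$, each neuron in the numerator has a weight vector of norm between $q$ and $2\sqrt d\,q$, and a bias of size at most $q$. The absolute coefficients sum to $2^{d+2}$. Hence $\psi_{r,l}\in\mathcal N_d/2$, and $|\psi_{r,l}|\le1$.

For every $X'$, the support in $X_d$ lies inside $[0,1]$. Integrating over $X_d$ first gives $\mathbb E_P\psi_{r,l}=0$ and $\|\psi_{r,l}\|^2=c_dq^{-3}$.

It remains to bound the Gram matrix. For real coefficients $\theta_{r,l}$, put $F_r(\omega)=\sum_l\theta_{r,l}e^{-2\pi i\omega l}$. Plancherel's identity in $X_d$ gives

$$\Big\|\sum_{r,l}\theta_{r,l}\psi_{r,l}\Big\|^2=\frac{C_d}{q^3}\int_{\mathbb R}|\widehat\psi(\omega)|^2\ \mathbb E_{X'}\Big|\sum_rF_r(\omega)e^{-2\pi i\omega r^\top X'}\Big|^2d\omega.$$

In the inner expectation, change variables to $|\omega|X'$ and enlarge the cube to side $\lceil|\omega|\rceil$. By orthogonality, that expectation is at most $(1+1/|\omega|)^{d-1}\sum_r|F_r(\omega)|^2$. Furthermore,

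$$|\widehat\psi(\omega)|^2(1+1/|\omega|)^{d-1}\le C_d\min\{1,\omega^{-4}\}.$$

The function $\sum_r|F_r|^2$ has period one, and its integral over a period is $|\theta|^2$. Summing over periods shows that the Gram matrix is at most $C_dq^{-3}I$.

We may therefore take $\rho\asymp_dq^{-3/2}$, with $\eta$ depending only on $d$. Choose $q\asymp_d(B^2n)^{1/d}$ large enough that $N\ge(200B/\eta)^2n$. Since $d\ge4$ and $B=n^{o(1)}$, we have $n^{-1/2}\le\rho\le1$ for large $n$. Lemma 9 gives $g^*\in\mathcal G$ and a lower bound of order

$$t^2\rho/\sqrt n\ \asymp_d\ t^2B^{-3/d}n^{-(d+3)/(2d)}=t^2B^{1-2/p}n^{-1/p}.\qquad■$$
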